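\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{proof}{Proof}

\DeclareMathOperator{\ctr}{ctr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\begin{frontmatter}

\title{A counting proof of the constant FPT approximation for hard-capacitated $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hard-capacitated $k$-means (HCKM) asks for a partition of $n$ points into $k$ clusters of bounded size that minimizes the total squared distance to the cluster centroids. Xu, M\"ohring, Xu, Zhang and Zou proved that it can be approximated within $69+\epsilon$ in time $2^{O(k\log k)}n^{O(1)}$. We give a short elementary proof, with a deterministic algorithm of ratio $19$. The proof needs no approximation algorithm for uncapacitated $k$-means, no auxiliary metric and no sampling. It rests on one counting argument, and the only result it quotes is that a minimum-cost bipartite matching can be found in polynomial time.
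\end{abstract}
\begin{keyword}
Capacitated clustering, $k$-means, FPT approximation, greedy algorithm.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In the $k$-means problem (KM), a set of $n$ points in $\mathbb{R}^d$ has to be split into $k$ clusters, and each point pays its squared distance to the centroid of its cluster. The problem is NP-hard already for two clusters \cite{adhp} and APX-hard in general \cite{acks}. A constant ratio can be reached in polynomial time, for example $9+\epsilon$ by the local search of Kanungo et al.\ \cite{kmn}. The greedy method of Hsu and Telgarsky \cite{ht} reaches $1+\epsilon$ if $O(k\log\epsilon^{-1})$ centers are allowed.

Hard-capacitated $k$-means (HCKM) adds an upper bound on the cluster sizes, so a point may be unable to join its nearest center. One way to cope with such bounds is to allow a running time that is exponential in $k$ alone. Adamczyk et al.\ \cite{abm} obtained a $(7+\epsilon)$-approximation for capacitated $k$-median in this way. Following their approach, Xu et al.\ \cite{xmx} gave a deterministic $(69+\epsilon)$-approximation for HCKM in time $2^{O(k\log k)}n^{O(1)}$. They call the algorithm of \cite{ht}, build an auxiliary distance from its centers, solve HCKM exactly for that distance, and compare the two distances. Much better ratios are known through random sampling and coresets: $1+\epsilon$ in Euclidean space \cite{dx,bjk,cl} and $9+\epsilon$ in general metrics \cite{cl,gjk}.

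The simplest route to the theorem of \cite{xmx} that we know of is due to Ding and Xu \cite[Section 3.4]{dx}, and is worked out for size constraints by Ding \cite[Section 3.2]{ding}. They show that some $k$-tuple of centers taken from a $\lambda$-approximate KM solution, with repetitions allowed, is $(18\lambda+16)$-approximate for the constrained problem. A recent reduction of the same kind appears in \cite{ggmn}. A proof along this route has two parts. One is the reduction. The other is the design and analysis of a constant-factor algorithm for KM, which is imported as a black box. That part is a real share of the theorem, since KM is the special case of HCKM with capacity $n$.

\medskip
\noindent\textbf{Our contribution}
We replace both parts by a single counting argument, Lemma~\ref{count}. The algorithm repeatedly deletes a smallest ball that holds a $1/(2k)$ fraction of the remaining points, and then tries all $k$-tuples of ball centers. (1) The analysis bounds the distances from the optimal capacitated centroids to the ball centers directly, and the uncapacitated problem never appears. (2) Nothing is quoted except bipartite matching. (3) The algorithm is deterministic, violates no constraint, meets the time bound of \cite{xmx}, and has ratio $19$. Our aim is the short proof, and we claim no record for the ratio.

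Several ingredients are borrowed. Trying all $k$-tuples from a small set, and moving each optimal center to a nearby member of that set, follows \cite{dx,ding,abm,xmx}. Our deletion rule is a deterministic, one-ball-at-a-time form of the successive sampling of Mettu and Plaxton \cite{mp}, who also compare the deletion radii with quantiles of the optimal distances. Counting at a fixed threshold spares us their sampling bounds and their charging across rounds. Feldman and Langberg \cite{fl} use a related deletion scheme, and Kumar and Kleinberg \cite{kk} use $O(k\log n)$ centers to approximate a whole sorted vector of distances.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:ana} bounds its running time and then its ratio.

\section{FPT Algorithm}\label{sec:alg}

An instance of HCKM consists of a set $X$ of $n$ points in $\mathbb{R}^d$ and positive integers $k$ and $u$. As in \cite{xmx}, it is infeasible unless $k\le n\le ku$. We may assume $u\le n$. A partition $\Pi=(X_1,\dots,X_k)$ of $X$ is \emph{feasible} if $|X_i|\le u$ for all $i$. Writing $\ctr(A)=\frac1{|A|}\sum_{x\in A}x$, we seek a feasible partition that minimizes
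$$\cost(\Pi)=\sum_{i=1}^k\sum_{x\in X_i}\|x-\ctr(X_i)\|^2 .$$
The minimum is denoted by $\opt$. For a tuple $C=(c_1,\dots,c_k)$ of centers, not necessarily distinct, we also put
$$\cost(\Pi,C)=\sum_{i=1}^k\sum_{x\in X_i}\|x-c_i\|^2 .$$
The vectors $x-\ctr(X_i)$ with $x\in X_i$ sum to zero, so expanding the squares gives the familiar identity
\begin{equation}\label{centroid}
\cost(\Pi,C)=\cost(\Pi)+\sum_{i=1}^k\sum_{x\in X_i}\|\ctr(X_i)-c_i\|^2 .
\end{equation}
We allow empty clusters, which contribute nothing to these sums. This is harmless. Since $k\le n$, an empty cluster can always be given one point from a cluster with at least two, and this keeps the partition feasible without raising its cost.

Once the centers are fixed, the capacities are handled in the standard way.

\begin{lemma}\label{match}
Given $C$, a feasible partition $\Pi(C)$ that minimizes $\cost(\cdot,C)$ can be computed in polynomial time.
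\end{lemma}
\begin{proof}
Create $u$ slots for each index $i$, and charge $\|x-c_i\|^2$ for putting $x$ into a slot of $i$. We need a cheapest matching of all $n$ points into these $ku\le n^2$ slots. The Hungarian method \cite{munkres} finds one in polynomial time. \qed
\end{proof}

It remains to choose the centers. Algorithm~\ref{alg} takes them from a small set $S\subseteq X$ that it builds greedily. Here $B(s,r)$ is the closed Euclidean ball with center $s$ and radius $r\ge0$, and ties are broken by any fixed rule.

\begin{algorithm}[H]
\caption{Ball deletion and enumeration for HCKM}\label{alg}
\begin{algorithmic}[1]
\Require a set $X$ of $n$ points in $\mathbb{R}^d$, positive integers $k,u$ with $k\le n\le ku$
\Ensure a feasible partition of $X$
\State $R\gets X$, \ $S\gets\emptyset$
\While{$R\ne\emptyset$}
\State among all $(s,r)$ with $s\in R$ and $|R\cap B(s,r)|\ge \frac{|R|}{2k}$, pick one with least $r$
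\State $S\gets S\cup\{s\}$, \ $R\gets R\setminus B(s,r)$
\EndWhile
\State find $C\in S^k$ that minimizes $\cost(\Pi(C),C)$ by trying all tuples
\State \Return $\Pi(C)$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:ana}

We call one pass through the loop a \emph{round}. We write $\dist(z,S)=\min_{s\in S}\|z-s\|$ for the ordinary, unsquared distance from $z$ to the final set $S$.

\subsection{Running-time Analysis}

The algorithm uses only the squared distances between points of $X$. They are computed once, with $O(n^2d)$ arithmetic operations. As in \cite{xmx}, we leave this dependence on $d$ out of the notation.

\begin{lemma}\label{time}
The running time of Algorithm~\ref{alg} is $2^{O(k\log k)}n^{O(1)}$.
\end{lemma}
\begin{proof}
A round takes polynomial time, because the least radius for each $s\in R$ is found by sorting its distances to the points of $R$. After $j$ rounds we have $|R|\le n(1-\frac1{2k})^j\le ne^{-j/(2k)}$, so $|S|\le 1+2k\ln n\le 2k\ln(en)$. Since $y^k\le k!\,e^y$ for $y\ge0$, the number of tuples is
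$$|S|^k\le (2k)^k\,k!\,en=2^{O(k\log k)}\,n .$$
Each tuple takes polynomial time by Lemma~\ref{match}. \qed
\end{proof}

\subsection{Performance Analysis}

The next lemma says that the centers of any clustering, capacitated or not, are close to $S$ on average.

\begin{lemma}\label{count}
If $c:X\to\mathbb{R}^d$ takes at most $k$ values, then
$$\sum_{x\in X}\dist(c(x),S)^2\le 18\sum_{x\in X}\|x-c(x)\|^2 .$$
\end{lemma}
\begin{proof}
Fix $t\ge 0$. Call $x\in X$ \emph{near} if $\|x-c(x)\|\le t$, and \emph{far} otherwise. Let $R_t$ be the set $R$ at the start of the first round whose radius exceeds $2t$, and let $R_t=\emptyset$ if there is no such round.

A near point $x\notin R_t$ was deleted by a ball of radius at most $2t$, so $\dist(c(x),S)\le 3t$.

Near points of $R_t$ with the same value of $c$ lie within $2t$ of each other. There are at most $|R_t|/(2k)$ of them, as otherwise that round could have used radius $2t$ around one of them. Hence at most half of $R_t$ is near, and $R_t$ has no more near points than far points.

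So every $x$ with $\dist(c(x),S)>3t$ is either far or a near point of $R_t$, and
$$\bigl|\{x\in X:\tfrac13\dist(c(x),S)>t\}\bigr|\le 2\,\bigl|\{x\in X:\|x-c(x)\|>t\}\bigr| .$$
Multiply by $2t$ and integrate over $t\ge 0$. Since $\int_0^a2t\,dt=a^2$, the left side becomes $\frac19\sum_x\dist(c(x),S)^2$ and the right side becomes $2\sum_x\|x-c(x)\|^2$. \qed
\end{proof}

Applying the lemma to the optimal centroids gives the result.

\begin{theorem}\label{main}
On every feasible HCKM instance, the deterministic Algorithm~\ref{alg} runs in time $2^{O(k\log k)}n^{O(1)}$ and returns a feasible partition of cost at most $19\,\opt$. In particular, it is a $(69+\epsilon)$-approximation for every $\epsilon>0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{match} and~\ref{time} give feasibility and the running time. Let $\Pi^*=(X_1^*,\dots,X_k^*)$ be an optimal partition with no empty cluster, and put $c(x)=\ctr(X_i^*)$ for $x\in X_i^*$. Let $s_i$ be a point of $S$ nearest to $\ctr(X_i^*)$, and let $C^*=(s_1,\dots,s_k)$. The pair $(\Pi(C),C)$ chosen by the algorithm minimizes $\cost(\cdot,\cdot)$ over all feasible partitions and all tuples in $S^k$. By \eqref{centroid} and Lemma~\ref{count},
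\begin{align*}
\cost(\Pi(C))&\le\cost(\Pi(C),C)\le\cost(\Pi^*,C^*)\\
&=\opt+\sum_{x\in X}\dist(c(x),S)^2\le 19\,\opt ,
\end{align*}
as claimed. \qed
\end{proof}

\begin{rmk}
The proof is now complete. Xu et al.\ state their theorem for their own algorithm, so we add a direct check of its ratio too. That algorithm is handed a set $S$ of $O(k\log\epsilon^{-1})$ points by its KM subroutine, with $\sum_x\|x-\sigma(x)\|^2\le\lambda\,\opt$. Here $\sigma(x)$ is a point of $S$ nearest to $x$, and $\lambda=1+\epsilon/36$. Over all $C\in S^k$ and all feasible $\Pi$, it minimizes
$$H(\Pi,C)=\sum_{i=1}^k\sum_{x\in X_i}\bigl(\|x-\sigma(x)\|^2+\|\sigma(x)-c_i\|^2\bigr)\ge\tfrac12\cost(\Pi,C).$$
Define $c$ and $C^*$ as above, using this $S$. For $x\in X_i^*$ we have $\|s_i-c(x)\|\le\|\sigma(x)-c(x)\|$, and therefore
$$\|\sigma(x)-s_i\|^2\le4\|\sigma(x)-c(x)\|^2\le8\|x-\sigma(x)\|^2+8\|x-c(x)\|^2 .$$
The output thus costs at most $2H(\Pi^*,C^*)\le(18\lambda+16)\,\opt=(34+\epsilon/2)\,\opt$. This is the bound of Ding and Xu \cite{dx}.
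\end{rmk}

\section{Conclusion and future work}

A constant FPT approximation for HCKM follows from one greedy rule, one count and the centroid identity. Neither $S$ nor Lemma~\ref{count} depends on the capacities. The same proof therefore gives ratio $19$ when the clusters have individual capacities $u_1,\dots,u_k$: index $i$ simply receives $\min\{u_i,n\}$ slots in Lemma~\ref{match}. We have not tried to optimize the constant. The search through $S^k$ is the only step that is not polynomial, and it would be interesting to know whether it can be replaced by a polynomial-time selection that loses only another constant factor.

\end{document}
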